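# A Dichotomy for Weighted Low Rank Approximation with Missing Entries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In weighted low rank approximation one fits a rank-$k$ matrix to a given matrix $A$, and every squared error carries its own weight. Razenshteyn, Song and Woodruff gave an approximation scheme for weight matrices of bounded rank, and asked which weight matrices make the problem tractable. Missing data falls outside their theorem, since it multiplies the weights by a $0/1$ mask that may have full rank.

We determine exactly which masks can be allowed. Take any class of masks closed under permuting, deleting and duplicating rows and columns. Call it *wild* if entrywise multiplication by matrices of some fixed rank can make arbitrarily long paths stand out in its members, and *tame* otherwise. For every tame class we give a deterministic polynomial time approximation scheme for all fixed target ranks and weight ranks. It outputs rank $k$ and assumes nothing about $A$. For every recursively enumerable wild class, even an exponential approximation factor is impossible for $k=5$ and some fixed weight rank, unless FPT = W[1].

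The algorithm rests on a structural theorem. A tame mask has a bounded-depth cover by rectangles whose missing entries carry almost none of the mass of a prescribed low rank matrix. The cover depends on the unknown optimum, and we search for the two together.

**Keywords:** linear algebra, matrix completion, dichotomy, semi-algebraic sets

## 1. INTRODUCTION

The singular value decomposition (SVD) finds the best rank-$k$ approximation of a matrix when all entries are equally reliable. In most data sets they are not: variances differ, and some entries were never observed. The resulting weighted problem [23] is NP-hard [19, 12], and remains hard under several relaxations [14, 6].

Razenshteyn, Song and Woodruff [20] gave the first algorithms with guarantees for arbitrary data. For a weight matrix of rank $r$ they obtain a $(1+\varepsilon)$-approximation in time $n^{O(k^2r/\varepsilon)}$. They also solve exact completion with a bounded number of missing entries per column. Their main question is for which weight matrices the problem is tractable.

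Subsequent work extended the low rank case to regularized objectives [3] and $\ell_p$ losses [2]. Other algorithms return a matrix that need not have low rank [24], or accept additive error and a larger rank [5, 17]. Musco, Musco and Woodruff [17] obtain relative error at rank $k$ when only the diagonal is missing. They point out that the completion algorithm of [20] does not extend to noisy data, and ask whether some natural complexity measure of the mask characterizes the difficulty of the problem.

These algorithms give sufficient conditions for tractability, while the hardness proofs choose their own masks. We address the question that lies between them:

- *Which patterns of missing entries can be imposed on low rank weights without losing the approximation scheme?*

### 1.1 Our Results for Weighted Low Rank Approximation

An instance consists of a $0/1$ *mask* $G$, a non-negative matrix $W$ of rank at most $r$, a matrix $A$, and numbers $\Delta,\tau>0$. All numbers are rational and written in binary, and $n$ is the total number of rows and columns. Put
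$$\mathrm{cost}(M)=\|G\circ W\circ(A-M)\|_F^2,\qquad \mathrm{OPT}=\min_{U,V}\ \mathrm{cost}(UV),$$
where $\circ$ is the entrywise product, $U$ has $k$ columns, $V$ has $k$ rows, and their entries lie in $[-\Delta,\Delta]$. An *$\alpha$-approximation* is such a pair with cost at most $\alpha\,\mathrm{OPT}+\tau$. Thus $\Delta$ and $1/\tau$ may be exponentially large. A norm bound and a precision parameter of this kind also appear in [20, Sections 5 and 6].

A *class* is a set of masks closed under permuting, deleting and duplicating rows and columns. We view a mask as a bipartite graph on its rows and columns. A *chord* of a path $P$ is an edge of the mask that joins two vertices of $P$ and is not an edge of $P$.

**DEFINITION 1.1.** *A real matrix $L$ $\delta$-isolates a path $P$ if $|L(x,y)|\ge1$ on the edges of $P$ and $|L(x,y)|\le\delta$ on its chords. A class $\mathcal G$ is* tame *if for every $r$ there is an integer $t=t(r)\ge2$ such that no path with $t$ vertices in a member of $\mathcal G$ is $(1/t)$-isolated by a matrix of rank at most $r$. Otherwise $\mathcal G$ is* wild.

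**THEOREM 1.2.** *(Algorithm for Tame Classes) Let $\mathcal G$ be tame. For all fixed $k$, $r$ and $\varepsilon>0$, a deterministic polynomial time algorithm computes a $(1+\varepsilon)$-approximation for every instance with $G\in\mathcal G$.*

**THEOREM 1.3.** *(Hardness for Wild Classes) Let $\mathcal G$ be wild and recursively enumerable. There is a constant $r$ such that, for $k=5$, no polynomial time algorithm computes a $2^n$-approximation for all instances with $G\in\mathcal G$, unless* FPT = W[1].

Without enumerability, Theorem 1.3 holds under the non-uniform version of the same assumption. So a class has either an approximation scheme for all fixed $k$ and $r$, or no useful approximation for some fixed $k$ and $r$. To our knowledge this is the first such classification for the problem. Its form is modeled on Grohe's dichotomy for homomorphism problems [13].

The theorems locate the boundary of polynomial time, and the algorithm is not practical: its exponent comes from Ramsey's theorem. The hardness proof uses the low rank weights, with polynomially many bits per entry. We do not classify the special case in which $W$ is the all-ones matrix.

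### 1.2 Other Results

The *triangular rank* of a mask is the largest order of a submatrix that can be permuted to triangular form with ones on the diagonal. It is bounded if the mask is the support of a matrix of bounded rank. It is also bounded if, for some fixed $s$, no $s\times s$ submatrix is entirely missing.

**THEOREM 1.4.** *Fix $q$ and let $\mathcal G$ be tame. The following masks also form tame classes:*

1. *block diagonal sums of any number of members of $\mathcal G$;*
2. *unions of a member of $\mathcal G$ with a mask of triangular rank at most $q$.*

Starting from the empty masks, the second operation yields adversarial matrix completion with noise. Alternating the two operations yields nested designs of bounded depth. One example is an unbounded number of studies, each with private and shared variables, and each with its own adversarially missing entries.

On the other side, a *staircase* mask is one in which the sets of observed entries of the rows are nested. This is the monotone missing data pattern of [17].

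**THEOREM 1.5.** *For $k=5$ and $r=16$, computing a $2^n$-approximation is NP-hard on staircase masks and on block bidiagonal masks.*

Theorem 1.2 also holds for weighted non-negative matrix factorization and for weighted $k$-means (Section 5).

### 1.3 Our Techniques

**Covering the Mask.** Suppose we have a solution $M$, and let $M^*$ be optimal. We cover the observed entries by disjoint rectangles whose missing entries carry little of the mass of $W\circ(M^*-M)$. Filling those entries from $M$ then hardly changes the cost of $M^*$. This is the imputation step of the EM heuristic [23], restricted to entries where it is safe. Rectangle partitions and leverage scores were applied to masks in [17].

To build the cover we repeatedly name a few vertices, classify the others by adjacency to them, discard products of classes that have small mass, and recurse on connected components. A deep recursion would produce a long isolated path. This process is inspired by the Flipper game [10]. The analysis adapts the coloring of quadruples by Galvin, Rival and Sands [11], and the symmetry of indiscernible sequences from stability theory [22]. Paths and half-graphs also obstruct bounded shrub-depth [18, 16]. Those theorems do not apply here, since the complements of all bipartite graphs of a given maximum degree lie in a tame class.

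**Guessing Gram Matrices.** On one rectangle, the rows affect the columns essentially only through a Gram matrix of constant size. Following the "guess the sketch" idea of [20], we treat its entries as real unknowns. There may be $\Omega(n)$ rectangles, but any root-to-leaf branch of the cover contains only boundedly many. One cylindrical algebraic decomposition therefore discretizes all the guesses, and a dynamic program chooses the cover and the solution together.

**Hardness from a Short Path.** A wild class need not contain efficiently constructible long paths, so we use a path whose length depends only on the parameter of a clique instance. After duplication, each step of the path selects a number from a long list. The selection is encoded in the order of magnitude of a real variable.

## 2. PRELIMINARIES

**Notation.** We identify $G$ with its set of ones, and write $R$ and $C$ for its rows and columns. Adjacency is denoted by $\sim$, and $N(v)$ is the neighborhood of $v$. We often use that $\mathrm{rank}(L\circ L')\le\mathrm{rank}(L)\,\mathrm{rank}(L')$.

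A *rectangle* is a non-empty set of entries $X\times Y$, and its *vertices* are the elements of $X\cup Y$. We allow its two sides to be written in either order. It is *connected* if $X\cup Y$ induces a connected subgraph of $G$. The *ply* of a family of rectangles is the largest number of them that share a vertex. A *cover* of $G$ is a family of rectangles, pairwise disjoint as sets of entries, whose union contains $G$.

An *energy of dimension $d$* is a function $h(x,y)=\langle\xi_x,\xi_y\rangle^2$ on $R\times C$, where $\xi_v\in\mathbb R^d$. We extend it to sets of entries by summation. With $\Sigma_X=\sum_{x\in X}\xi_x\xi_x^\top$, we have $h(X\times Y)=\langle\Sigma_X,\Sigma_Y\rangle$.

**Definable sets.** A vertex set is *$j$-definable* if it can be produced in at most $j$ steps, each of which outputs one of the following:

- $R$, $C$, $\{v\}$ or $N(v)$, for any vertex $v$;
- the union, intersection or difference of two earlier outputs;
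- the vertex set of a component of the graph formed by the edges of $G$ in a chosen collection of rectangles whose sides are earlier outputs.

A rectangle is $j$-definable if its sides are. A step has at most $2^{O(j^2)}n$ choices, so for fixed $j$ these rectangles can be listed in polynomial time.

**Plans.** A *plan* for a connected subgraph $H$ of $G$ is a rooted tree. If $H$ is a single vertex, the plan is a leaf. Otherwise the root carries a rectangle $Q$ whose vertices belong to $H$, and its subtrees are plans for the components of $H$ after the edges in $Q$ are deleted. A plan for $G$ consists of a plan for each component.

The leaves of a plan are the vertices of $G$, and its rectangles contain all edges. Every node whose rectangle has $v$ as a vertex is an ancestor of the leaf $v$. In a *$D$-plan*, all rectangles are $D$-definable and each branch carries at most $D$ of them. A $D$-plan has at most $Dn$ rectangles.

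We use Ramsey's theorem and the following three results.

**THEOREM 2.1** ([15]). *For all $\ell$ and $\eta>0$ there is $\nu$ such that, for any set system of VC dimension at most $\ell$ on a finite probability space, some set of at most $\nu$ points meets every member of measure at least $\eta$.*

Adding complements and pairwise symmetric differences to a set system keeps its VC dimension bounded.

**THEOREM 2.2** (Cylindrical decomposition [7, 4]). *Fix $u$. Given rational polynomials of bounded degree in $u$ variables, one can compute in polynomial time finite sets $\Omega_j\subset\mathbb R^j$ of algebraic points, for $1\le j\le u$, with the following property. There are maps $\omega_j:\mathbb R^j\to\Omega_j$ that commute with projection to initial coordinates, such that each polynomial has the same sign at $p$ and $\omega_u(p)$ for all $p\in\mathbb R^u$. The signs at the points of $\Omega_u$, and any polynomial number of bits of their coordinates, are computable in polynomial time.*

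**THEOREM 2.3** ([21, 4]). *A satisfiable system of $m$ polynomial inequalities of degree at most $d$ in $u$ variables, with $\beta$-bit coefficients, has a solution of norm at most $2^{\beta(md)^{O(u)}}$. Such a solution can be approximated within $2^{-\beta'}$ in time $(md)^{O(u)}\mathrm{poly}(\beta,\beta')$.*

## 3. COVERING A TAME MASK

**THEOREM 3.1.** *Let $\mathcal G$ be tame. For all $d$ and $\varepsilon>0$ there is $D$ with the following property. For every $G\in\mathcal G$ and every energy $h$ of dimension $d$, there is a $D$-plan whose rectangles $Q$ are pairwise disjoint and satisfy*
$$\sum_Q h(Q\setminus G)\le\varepsilon\,h(G).$$

Throughout the proof, "bounded" means bounded in terms of $\mathcal G$, $d$ and $\varepsilon$.

### 3.1 Three Tools

**CLAIM 3.2.** *Let $\ell=2t(1)$. No member of $\mathcal G$ has vertices $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ with $a_i\sim b_j$ for $i<j$ and $a_i\not\sim b_j$ for $i>j$.*

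PROOF. Let $t=t(1)$, $x_i=a_{2i-1}$ and $y_j=b_{2j}$. Then $x_i\sim y_j$ exactly when $i\le j$. So these vertices are distinct, and $y_1x_1y_2x_2\cdots y_tx_t$ is a path. The rank-one matrix $L(x_i,y_j)=t^{i+1-j}$ $(1/t)$-isolates it, and hence all its subpaths. □

In particular, the neighborhoods on either side have VC dimension less than $\ell$.

**CLAIM 3.3.** *For every $\eta>0$ there is $\nu=\nu(\mathcal G,d,\eta)$ such that every non-empty set $X$ on one side of $G$ has a non-empty subset of size at most $\nu$, called its $\eta$-net, with the following property. If $Z$ has the form $X\setminus N(y')$ or $X\cap(N(y')\triangle N(y''))$ and misses the net, then*
$$h(Z\times\{y\})\le\eta\,h(X\times\{y\})\quad\text{for every $y$ on the other side.}$$

PROOF. Assume $\Sigma_X\ne0$, as otherwise there is nothing to prove. The leverage scores $\lambda_x=\xi_x^\top\Sigma_X^\dagger\xi_x$ sum to at most $d$. By Cauchy–Schwarz, $h(x,y)\le\lambda_x\,h(X\times\{y\})$. Apply Theorem 2.1 with parameter $\eta/d$ to the probability measure proportional to $\lambda$. □

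The next claim extends the polynomial construction of [20, Lemma 7.2].

**CLAIM 3.4.** *For a family $\mathcal Q$ of rectangles of ply at most $p$, there is an integer matrix of rank at most $(p+1)^p$ that vanishes exactly on $\bigcup\mathcal Q$. Its entries have absolute value at most $(|\mathcal Q|+1)^{p^2}$.*

PROOF. Number the rectangles $1,\dots,|\mathcal Q|$. Let $\alpha_1(x),\dots,\alpha_p(x)$ list those at row $x$, padded with $0$. Let $\beta_1(y),\dots,\beta_p(y)$ list those at column $y$, padded with $-1$. Take
$$L(x,y)=\prod_{j=1}^p\prod_{i=1}^p\bigl(\alpha_i(x)-\beta_j(y)\bigr).$$
Each inner product is a polynomial of degree $p$ in $\beta_j(y)$ whose coefficients depend only on $x$. It therefore has rank at most $p+1$. □

### 3.2 A Constant Factor Cover

**LEMMA 3.5.** *There is $K=K(\mathcal G,d)\ge1$ such that, for every $G\in\mathcal G$ and every energy $h$ of dimension $d$, there is a cover of ply at most $K$ by $K$-definable rectangles of total energy at most $K\,h(G)$.*

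Fix the constants
$$t_0=t(d^2),\qquad p=4t_0,\qquad t_1=t\bigl(d^2(p+1)^p\bigr),\qquad \Gamma=8t_0t_1^{2p^2+1},$$
and fix a $\frac12$-net for every non-empty set of rows or of columns. For a small $\mu>0$, define the *budget* of a vertex set $B$ by
$$m(B)=\sum_{v\in B}\bigl(\mu+h(\{v\}\times N(v))\bigr).$$

**Construction.** We build a tree of pairs $(B,S)$. Here $B$ is the current *block*, and $S$ is a set of *named* vertices, which need not lie in $B$. The root is $(R\cup C,\emptyset)$ and has depth $1$.

At a node $(B,S)$, partition $B$ into *types*. Each named vertex of $B$ is a type by itself. The other vertices are grouped by their side and their neighborhood in $S$. Let $\kappa$ be the number of types. A *tile* is the product of a row type and a column type.

There are at most $\kappa^2$ tiles. So one of the open intervals $(\Gamma^im(B),\Gamma^{i+1}m(B))$, for $0\le i\le\kappa^2$, contains the energy of no tile. Let $\theta\ge\Gamma m(B)$ be its right endpoint. Call a tile *heavy* if its energy is at least $\theta$. The other tiles are *light*, and their energy is at most $\theta/\Gamma\le\Gamma^{\kappa^2}m(B)$. Let $H$ be the graph formed by the edges of $G$ in heavy tiles. It has two properties.

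**(F1)** *No named vertex is incident with an edge of $H$.* Indeed, if $v$ is named and the tile $\{v\}\times Y$ contains an edge, then $Y\subseteq N(v)$. The tile then has energy at most $m(B)$.

**(F2)** *Every shortest path in $H$ has fewer than $t_0$ vertices.* Its chords lie in light tiles. If $T(v)$ denotes the type of $v$, the matrix $\langle\Sigma_{T(x)},\Sigma_{T(y)}\rangle/\theta$ has rank at most $d^2$ and $(1/\Gamma)$-isolates the path.

The node gets one child for each component of $H$ that has an edge, and this component is the child's block. To define the child's named set, write $B_s,S_s,H_s$ for the objects at depth $s$ on the branch leading to it. When $B_{s+1}$ is formed, choose a vertex $q_s\in B_{s+1}$. For each $i<s$, both $q_i$ and $q_s$ lie in $B_{i+1}$, so we may choose a shortest path $P_{i,s}$ between them in $H_i$. Let $S_{s+1}$ consist of

- $S_s$ and $q_s$,
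- the vertices of the paths $P_{i,s}$ for $i<s$, and
- the nets of all types at depth $s$.

By (F1), $q_i\notin B_{i+2}$, so each $P_{i,s}$ has an edge. By induction, the size of $S_s$, the number of types, and the number of steps needed to define $B_s$ and its types are bounded in terms of $s$.

**CLAIM 3.6.** *The tree has bounded depth.*

PROOF. Consider a branch. For $i<s$, the *record* of $(i,s)$ lists the vertices of $P_{i,s}$, each followed by the net of its type at depth $i$. Pad by repetition, so that every record has exactly $t_0$ path positions, each with exactly $\nu$ net positions attached. This length does not depend on $i$ or $s$.

Color each quadruple $i<s<i'<s'$ by the adjacency matrix between the records of $(i,s)$ and $(i',s')$. The number of colors is bounded. If the branch is longer than a suitable constant, Ramsey's theorem gives depths $s_1<\dots<s_{J+1}$ all of whose quadruples have the same color, where $J=2\ell+t_1+2$.

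Call $P_{s_i,s_{i+1}}$ *segment $i$*, and let $z^i$ be its record. Write $T_i(v)$ for the type of $v$ at depth $s_i$, and put $m_i=m(B_{s_i})$. Thus $m_1\ge m_2\ge\cdots>0$. We prove three facts.

**(P1)** *If $j\ge i+2$, every vertex of $z^i$ is named at depth $s_j$, and segments $i$ and $j$ are disjoint.* The first statement holds because $s_j>s_{i+1}$. The second follows from (F1).

**(P2)** *For fixed positions $a$ and $b$, the truth of $z^i_a\sim z^j_b$ is the same for all $i,j$ with $|i-j|\ge2$.* By the coloring it is constant for $j\ge i+2$, and constant for $i\ge j+2$. If the two values differed, the indices $2,4,\dots,2\ell$, in increasing or decreasing order, would contradict Claim 3.2.

**(P3)** *Let $j\ge i+2$, let $x$ lie on segment $i$ and $y$ on segment $j$, and suppose $x\sim y$. Then $h(T_i(x)\times T_j(y))\le2m_j$.*

To see this, write $x=z^i_a$ and $y=z^j_b$ with path positions $a,b$. Let $c$ be any net position attached to $a$. By (P2), $z^j_a\sim z^i_b$. At depth $s_j$ the vertex $z^i_b$ is named and $z^j_c$ has the same type as $z^j_a$, so $z^j_c\sim z^i_b$. By (P2) again, $z^i_c\sim y$. Since $z^i_c$ is named at depth $s_j$, it is adjacent to all of $T_j(y)$.

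Thus every $y'\in T_j(y)$ is adjacent to the whole net of $T_i(x)$. Claim 3.3 gives
$$h\bigl(T_i(x)\times\{y'\}\bigr)\le2\,h\bigl((T_i(x)\cap N(y'))\times\{y'\}\bigr).$$
Summing over $y'\in T_j(y)\subseteq B_{s_j}$ proves (P3).

The union of the segments contains a path from $q_{s_1}$ to $q_{s_{J+1}}$. Only consecutive segments meet, so this path has at least $J-2$ edges. Let $P$ be a subpath with exactly $t_1$ vertices. For $v$ on $P$ define
$$\Psi_v=\sum_{i:\ v\text{ on segment }i}\frac{\Sigma_{T_i(v)}}{\sqrt{m_i}},\qquad L_1(x,y)=\frac{\langle\Psi_x,\Psi_y\rangle}{\Gamma}.$$
Each $\Psi_v$ has at most two terms, all positive semidefinite, and $L_1$ has rank at most $d^2$. An edge of segment $i$ lies in a tile of energy at least $\Gamma m_i$. Hence $L_1\ge1$ on the edges of $P$.

Call a chord of $P$ *near* if its ends lie on segments $i$ and $j$ with $|i-j|\le1$. On any other chord, $\langle\Psi_x,\Psi_y\rangle$ has at most four terms. By (P3) each is at most $2m_j/\sqrt{m_im_j}\le2$, where $j$ is the larger index. So $0\le L_1\le8/\Gamma$ on these chords.

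Each vertex is an end of at most $4t_0=p$ near chords. Apply Claim 3.4 to the near chords, viewed as $1\times1$ rectangles. The resulting integer matrix $L_2$ vanishes exactly on them and satisfies $|L_2|\le t_1^{2p^2}$. Then $L_1\circ L_2$ has rank at most $d^2(p+1)^p$ and $(1/t_1)$-isolates $P$. This contradicts the choice of $t_1$. □

PROOF OF LEMMA 3.5. An edge in a heavy tile passes to a child. So by Claim 3.6, every edge lies in some light tile. Blocks at the same depth are disjoint, and the types of a child refine those of its parent. Hence any two tiles are nested or disjoint, and the maximal light tiles form a cover.

Since the depth is bounded, this cover has bounded ply and bounded definability. Its energy is at most a bounded multiple of $m(R\cup C)=2h(G)+n\mu$. None of these bounds depends on $\mu$. As $G$ has finitely many covers, letting $\mu\to0$ finishes the proof. □

### 3.3 Refining the Cover

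**LEMMA 3.7.** *There is a cover $\mathcal Q$ of bounded ply by connected rectangles of bounded definability such that $\sum_{Q\in\mathcal Q}h(Q\setminus G)\le\varepsilon h(G)$.*

PROOF. We use a partition as in the regularity lemma for bounded VC dimension [1]. Let $\eta=\varepsilon/K^2$, and let $X\times Y$ be a rectangle from Lemma 3.5. Partition $Y$ according to neighborhoods in an $\eta$-net of $X$. For each part $Y'$ choose $y'\in Y'$. Split $X\times Y'$ into the *dense piece* $(X\cap N(y'))\times Y'$ and the *sparse piece* $(X\setminus N(y'))\times Y'$, discarding empty pieces.

Call an entry *exceptional* if it is a zero of $G$ in a dense piece or a one in a sparse piece. In a column $y\in Y'$, the exceptional entries occupy the rows $X\cap(N(y)\triangle N(y'))$, which miss the net. By Claim 3.3, all exceptional entries together have energy at most $\eta K\,h(G)$.

Keep the dense pieces. The submatrix of $G$ on a sparse piece belongs to $\mathcal G$, so we can replace that piece by the cover that Lemma 3.5 gives for this submatrix. The constant $K$ is the same as before. The zeros of the new cover have energy at most $K\cdot\eta K\,h(G)=\varepsilon h(G)$.

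Each original rectangle was cut into boundedly many pieces, so the ply is bounded. Definability is bounded as well, since a definition inside a piece can be carried out in $G$ by intersecting with the sides of the piece.

Finally, replace each rectangle $Q$ by the rectangles spanned by the components of $G\cap Q$ that have an edge. This increases neither the ply nor the energy of the zeros, and adds a bounded number of defining steps. □

### 3.4 From Bounded Ply to Bounded Depth

Let $\mathcal Q$ be the cover of Lemma 3.7, and let $p'$ be its ply. Let $I$ be the graph on $\mathcal Q$ in which two rectangles are adjacent if they share a vertex.

**CLAIM 3.8.** *Paths in $I$ have bounded length.*

PROOF. Let $Q_0,\dots,Q_{j+1}$ be a path, and let $v_i$ be a common vertex of $Q_i$ and $Q_{i+1}$. For $1\le i\le j$, take a shortest path from $v_{i-1}$ to $v_i$ in $G\cap Q_i$. If these two vertices coincide, take instead one edge of $G\cap Q_i$ at $v_i$. Each chosen path has no chords in $G$, so it has at most $t(1)$ edges.

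The union of the chosen paths is connected, has at least $j$ edges, and has maximum degree at most $2p'$. It therefore contains a path $P$ whose length tends to infinity with $j$.

Each $Q\in\mathcal Q$ contains at most $t(1)$ edges of $P$. What remains of $Q$ without them is a union of at most $t(1)+1$ rectangles: one for each affected row, and one for all other rows. These rectangles form a family of bounded ply that contains every chord of $P$ and no edge of $P$. By Claim 3.4, a matrix of bounded rank $0$-isolates $P$. Tameness bounds the length of $P$, and hence $j$. □

PROOF OF THEOREM 3.1. The rectangles of $\mathcal Q$ are disjoint and connected. So for any subfamily, the components of the graph formed by its edges correspond to the components of the subgraph it induces in $I$. In a depth-first search tree, removing the root leaves the subtrees of its children as the components. A depth-first search forest of $I$, with the vertices of $G$ attached as leaves, is therefore a plan that uses each rectangle once. Its depth is bounded by Claim 3.8. □

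## 4. OPTIMIZING OVER PLANS

For a matrix $\bar A$ and a plan $\mathcal P$, sum over the rectangles of $\mathcal P$ to define
$$\mathrm{cost}_{\mathcal P}(M)=\sum_Q\bigl\|(W\circ(\bar A-M))_Q\bigr\|_F^2 .$$

**THEOREM 4.1.** *Fix $k,r,D$ and $\varepsilon>0$. Given any mask that has a $D$-plan, together with $W,\bar A,\Delta,\tau$, one can find in deterministic polynomial time a $D$-plan $\mathcal P$ and rational $U,V$ such that*
$$\mathrm{cost}_{\mathcal P}(UV)\le(1+\varepsilon)\min_{\mathcal P',U',V'}\mathrm{cost}_{\mathcal P'}(U'V')+\tau .$$
*The minimum is over $D$-plans, and all factors have entries in $[-\Delta,\Delta]$.*

It suffices to achieve $1+O(\varepsilon)$ and $O(\tau)$, for small rational $\varepsilon$. Let $z_v\in\mathbb R^k$ be the row of $U$ or column of $V$ at vertex $v$. Factor $W_{xy}=\langle w_x,w_y\rangle$ with $w_v\in\mathbb Q^r$. Then $W\circ UV$ has entries $\langle w_x\otimes z_x,\,w_y\otimes z_y\rangle$ and rank at most $q=kr$.

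**Reducing the Dimension.** We truncate the SVD, as in [9]. For a $D$-definable rectangle $Q$, let $B=(W\circ\bar A)_Q$. Let $\tilde B$ be a best approximation of $B$ of rank at most $q'=q+\lceil4q/\varepsilon^2\rceil$, and put $\sigma=\|B-\tilde B\|_2$. Let $\Pi$ project onto the column space of $\tilde B$.

Suppose $Z$ has rank at most $q$. Then $\|\tilde B-Z\|_F^2\ge(q'-q)\sigma^2$ by the Eckart–Young theorem. Also $(I-\Pi)(\tilde B-Z)$ has rank at most $q$, and $B-\tilde B=(I-\Pi)(B-\tilde B)$. Therefore
$$|\langle B-\tilde B,\tilde B-Z\rangle|\le\sigma\sqrt q\,\|\tilde B-Z\|_F\le\tfrac\varepsilon2\|\tilde B-Z\|_F^2 .$$
It follows that $\|B-Z\|_F^2=\|B-\tilde B\|_F^2+(1\pm\varepsilon)\|\tilde B-Z\|_F^2$.

Write $\tilde B_{xy}=\langle\beta_x,\beta_y\rangle$ and $e=q+q'$. Define the vectors $\phi_x=(w_x\otimes z_x,\beta_x)$ and $\phi_y=(w_y\otimes z_y,-\beta_y)$ in $\mathbb R^e$. Up to a factor $1\pm\varepsilon$, the cost of $Q$ is its *surrogate cost*
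$$c_Q+\sum_{(x,y)\in Q}\langle\phi_x,\phi_y\rangle^2,\qquad c_Q=\|B-\tilde B\|_F^2 .$$
We compute $c_Q\ge0$ and the $\beta_v$ to polynomially many bits. Since the $z_v$ are bounded, this can be done so that the surrogate cost changes by at most $\tau/(Dn)$. Each $\phi_v$ is now an affine function of $z_v$ with rational coefficients. At a node $b$ of a plan we denote it by $\phi^b_v$.

**Certificates.** Let $\rho=\lceil2en/\varepsilon\rceil$. A *certificate* for a plan and vectors $z_v$ consists of:

- a real $e\times e$ matrix $F_b$ for each node $b$, whose rectangle we write as $Q_b=X_b\times Y_b$;
- a symmetric integer matrix $J_{b,x}$, with entries at most $\rho+e$ in absolute value, for each $b$ and $x\in X_b$;
- a *price* $\pi_y=(1+\varepsilon)^j\tau/n$, with an integer $j\ge0$, for each column $y$.

These must satisfy, for all relevant $b$, $x$ and $y$,
$$\rho\,\phi_x^b(\phi_x^b)^\top\preceq F_bJ_{b,x}F_b^\top, \tag{1}$$
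$$\sum_{x\in X_b}J_{b,x}\preceq(1+\varepsilon)\rho I, \tag{2}$$
$$\sum_{b:\ y\in Y_b}\|F_b^\top\phi_y^b\|_2^2\le\pi_y. \tag{3}$$
The *value* of the certificate is $\sum_bc_{Q_b}+\sum_y\pi_y$.

**CLAIM 4.2.** *The total surrogate cost is at most $1+\varepsilon$ times the value of any certificate. Some certificate has value at most $1+\varepsilon$ times the total surrogate cost, plus $\tau$.*

PROOF. Conditions (1) and (2) give $\sum_x\phi^b_x(\phi^b_x)^\top\preceq(1+\varepsilon)F_bF_b^\top$. Together with (3), this proves the first statement.

For the second, take $F_b=(\sum_x\phi_x^b(\phi_x^b)^\top)^{1/2}$ and $g_x=F_b^\dagger\phi_x^b$. Then $\phi^b_x=F_bg_x$ and $\sum_xg_xg_x^\top\preceq I$. Obtain $J_{b,x}$ by rounding the entries of $\rho g_xg_x^\top$ to the nearest integers and adding $eI$. We have
$$\rho g_xg_x^\top\preceq J_{b,x}\preceq\rho g_xg_x^\top+2eI,$$
which gives (1) and (2). Moreover $\|F_b^\top\phi_y^b\|_2^2=\sum_{x\in X_b}\langle\phi_x^b,\phi_y^b\rangle^2$. Choose the smallest prices that satisfy (3). □

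The prices in this proof are at most exponential in the input size. We may therefore restrict to polynomially many prices.

**Discretizing the Guesses.** Introduce matrix variables $F^{(1)},\dots,F^{(D)}$, one for each depth, followed by a vector variable $z\in\mathbb R^k$. Their total number of coordinates is constant.

Fix a vertex $v$, the sequence of rectangles above its leaf, and its integer matrices or its price. The conditions on $v$ are (1) or (3), together with $z_v\in[-\Delta,\Delta]^k$. They are determined by the signs of boundedly many polynomials of bounded degree in our variables, since positive semidefiniteness is decided by principal minors. There are polynomially many ways to fix these data. Apply Theorem 2.2 once, to all the resulting polynomials.

Now take any certificate. At a node $b$, replace $F_b$ by the last block of the image under $\omega$ of the sequence of matrices from the root to $b$. At a leaf $v$, pad the sequence of matrices above $v$ with zero matrices to length $D$, append $z_v$, apply $\omega$, and take the last block as the new $z_v$.

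The maps $\omega$ commute with projections, so different leaves see the same new matrix at a common ancestor. All signs are preserved, and (2) involves no real variables. We obtain a certificate of the same value that uses only points of the sets $\Omega_j$.

**Dynamic Programming.** A state consists of:

- a sequence of at most $D$ ancestor rectangles, and a component $H$ of $G$ after their edges are deleted;
- a point of the appropriate $\Omega_j$, giving their matrices $F_b$;
- for each ancestor $b$, the integer matrix $\sum J_{b,x}$, summed over the rows $x\in X_b$ that lie in $H$.

There are polynomially many states. For each we compute the least contribution to the value from a plan for $H$ within the remaining depth.

If $H$ is one vertex, we try all its integer matrices or prices, and all extensions of the point. Otherwise we try every rectangle for the root and every extension of the point by one matrix. We merge the tables of the children one at a time, adding their integer matrices as in a knapsack algorithm. We keep the combinations that satisfy (2) at the root.

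This finds a certificate of minimum value, together with its plan and algebraic vectors $z_v$. Round the coordinates toward zero finely enough to change the cost by at most $\tau$. The precision needed depends only on $n,\Delta,\tau$ and the magnitudes of the entries of $W$ and $\bar A$. With Claim 4.2, this proves Theorem 4.1. □

## 5. MULTIPLICATIVE APPROXIMATION

We prove Theorem 1.2. Assume $\varepsilon\le1/10$, and take $D$ from Theorem 3.1 with $d=2kr$. Start with $M=0$. In each round, let $\bar A$ agree with $A$ on $G$ and with $M$ elsewhere. Apply Theorem 4.1, and replace $M$ by the resulting matrix $M'=UV$.

Let $M^*$ be optimal. The entrywise square $h$ of $W\circ(M^*-M)$ is an energy of dimension $2kr$, and
$$h(G)\le2\,\mathrm{OPT}+2\,\mathrm{cost}(M).$$
Let $\mathcal P^*$ be the plan that Theorem 3.1 gives for $h$. Its rectangles are disjoint, so
$$\mathrm{cost}_{\mathcal P^*}(M^*)=\mathrm{OPT}+\sum_Qh(Q\setminus G)\le(1+2\varepsilon)\mathrm{OPT}+2\varepsilon\,\mathrm{cost}(M).$$
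The rectangles of any plan $\mathcal P$ contain $G$, so $\mathrm{cost}(M')\le\mathrm{cost}_{\mathcal P}(M')$. Theorem 4.1 now gives
$$\mathrm{cost}(M')\le(1+4\varepsilon)\mathrm{OPT}+3\varepsilon\,\mathrm{cost}(M)+\tau .$$

After $O(\log(2+\mathrm{cost}(0)/\tau))$ rounds the cost is at most $(1+10\varepsilon)\mathrm{OPT}+3\tau$. The entries of $M$ never exceed $k\Delta^2$ in absolute value, so one rounding precision serves for all rounds and bit lengths do not grow. Rescaling $\varepsilon$ and $\tau$ completes the proof. □

In Section 4 we may require $z_v\in[0,\Delta]^k$ for all $v$, or require each row of $U$ to be a standard unit vector. These are sign conditions of bounded degree, and they survive the rounding. This gives the schemes for non-negative factorization and $k$-means.

## 6. ADVERSARIAL COMPLETION AND NESTED MASKS

We prove Theorem 1.4. Both constructions preserve closure under permuting, deleting and duplicating. A path in a block diagonal sum lies in one block, which proves the first part.

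For the second part, let $G\in\mathcal G$ and let $G_0$ have triangular rank at most $q$. Suppose a matrix $L$ of rank at most $r$ $(1/t)$-isolates a path with $t>r$ vertices in $G\cup G_0$. Among the edges of the path that belong to $G_0$, keep every third one, and call them $x_iy_i$ with $x_i$ a row. For $i\ne j$, the pair $x_iy_j$ is not an edge of the path.

Color a pair $i<j$ red if $x_iy_j\notin G_0$. Otherwise color it blue if $x_jy_i\notin G_0$, and green if both pairs lie in $G_0$. A red or blue clique gives a triangular submatrix of $G_0$, so it has size at most $q$. A green clique of size $r+1$ would give a strictly diagonally dominant submatrix of $L$, which is impossible at rank $r$.

By Ramsey's theorem, the path has at most $c=c(q,r)$ edges in $G_0$. Hence it has a subpath in $G$ with at least $t/(c+1)$ vertices, which is still $(1/t)$-isolated. Tameness of $\mathcal G$ bounds $t$. □

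## 7. HARDNESS

We reduce from the following problem. Given $T$ lists of integers $\alpha_{s,1},\dots,\alpha_{s,m}$, for $1\le s\le T$, choose one number from each list so that the sum is zero.

This problem is NP-hard, and W[1]-hard with parameter $T$, by the standard reduction from $c$-Clique (compare [8]). For a graph on $\{1,\dots,N\}$, use base $2N$ with one digit for each ordered pair $(a,b)$ of distinct indices in $\{1,\dots,c\}$. The list of an index $a$ has, for each vertex $v$, the number with digit $v$ in all positions $(a,b)$. The list of a pair $a<b$ has, for each oriented edge $vv'$, the number with digits $-v$ at $(a,b)$ and $-v'$ at $(b,a)$. Zero sums correspond to cliques. Pad the lists by repetition to a common length $m\ge2$.

Let $\bar\alpha\ge1$ be an integer bounding all $|\alpha_{s,i}|$. Our instance will have $n=8(T+1)+T(m+7)$ rows and columns in total. Put
$$\theta=\frac1{14T},\qquad\gamma=\frac{2^{-n}}n,\qquad\Lambda=\frac{2\bar\alpha}{\theta\gamma},\qquad\Delta=\Lambda^{2m}.$$

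### 7.1 A Chain of Bilinear Constraints

We use unknown vectors in $\mathbb R^5$, arranged in groups $C_0,R_1,C_1,\dots,R_T,C_T$. Coordinates shown as numbers are *fixed*, and the others are *free*. For $s\ge1$, the group $C_s$ contains the columns
$$a_s=(\sigma_s,1,0,0,0),\qquad b_s=(\sigma'_s,1,1,g_s,1),\qquad c_s=(0,0,g'_s,0,1).$$
The group $C_0$ contains $a_0$, and we fix $\sigma_0=\sigma_T=0$.

The group $R_s$ contains the following $m+2$ rows, each with its own free coordinates. A constraint "$a\pm b$" has *target* $a$ and *tolerance* $b$.

- A row $(1,f,0,0,0)$, whose products with $a_s$ and $b_s$ must be $0\pm\theta$.
- A row $(0,-1,1,1,f)$, whose products with $b_s$ and $c_s$ must be $0\pm\theta$.
- For $1\le i\le m$, a *selector* $(1,f,p,p',0)$. Its products with $a_{s-1}$, $b_s$ and $c_s$ must be $0\pm\theta$, $\alpha_{s,i}\pm\theta$ and $0\pm\theta\Lambda^{2i-1}$, respectively. We fix $p=0$ if $i=1$. We fix $p'=0$ if $i=m$, and otherwise require $p'=0\pm\theta\Lambda^{-2i-1}$.

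Every other free coordinate must be $0\pm\Lambda\Delta$.

**CLAIM 7.1.** *If a zero sum exists, there is a solution with coordinates in $[-\Delta,\Delta]$ that misses each target by at most $\gamma$ times its tolerance.*

PROOF. Let $j=j_s$ be the index chosen from list $s$. Let $\sigma_s=\sigma'_s$ be the $s$-th partial sum, and set $g_s=g'_s=\Lambda^{2j}$. Take $f=-\sigma_s$ in the first row, $f=-g_s$ in the second, and $f=-\sigma_{s-1}$ in the selectors.

Selector $i$ meets its target at $b_s$ exactly when $p+p'g_s=\beta$, where $\beta=\alpha_{s,i}-\alpha_{s,j}$. For $i=j$ take $p=p'=0$. For $i>j$ take $p=\beta$ and $p'=0$, so that $|pg'_s|\le2\bar\alpha\Lambda^{2i-2}=\gamma\theta\Lambda^{2i-1}$. For $i<j$ take $p=0$ and $p'=\beta/g_s$, so that $|p'|\le2\bar\alpha\Lambda^{-2i-2}=\gamma\theta\Lambda^{-2i-1}$. Finally, all coordinates lie in $[-\Delta,\Delta]$, and $1/\Lambda\le\gamma$. □

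**CLAIM 7.2.** *If the system is satisfiable after the tolerances of the products are doubled, then a zero sum exists.*

PROOF. The first two rows of $R_s$ give $|\sigma_s-\sigma'_s|\le4\theta$ and $|g_s-g'_s|\le4\theta$. Choose $i=i_s$ with $\Lambda^{2i-1}\le|g_s|\le\Lambda^{2i+1}$, where the lower bound is waived for $i=1$ and the upper bound for $i=m$.

In selector $i$, either $p=0$ or $|g'_s|\ge\Lambda^{2i-1}/2$. In both cases $|p|\le4\theta$. Similarly $|p'g_s|\le\theta$. Its constraints at $a_{s-1}$ and $b_s$ give
$$|\sigma'_s-\sigma_{s-1}+p+p'g_s-\alpha_{s,i}|\le4\theta .$$
Hence $|\sigma_s-\sigma_{s-1}-\alpha_{s,i_s}|\le13\theta$. Summing over $s$, the integer $\sum_s\alpha_{s,i_s}$ has absolute value at most $13/14$. □

### 7.2 Enforcing the Coordinates

We now express all constraints through entries of a rank-$5$ matrix. Add five *frame columns* to each $C_s$ and five *frame rows* to each $R_s$. They are meant to be the standard unit vectors. Add two unconstrained columns to $C_0$, so that every $C_s$ has eight columns. Let $\eta=\theta/(c_0\Lambda^2\Delta^2)$ for a large absolute constant $c_0$.

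Require the frame rows of $R_s$ to form an identity matrix with the frame columns of $C_{s-1}$, and also with those of $C_s$, with tolerance $\eta$ in each entry. Impose each constraint on the $l$-th coordinate of a row of $R_s$ on its entry in the $l$-th frame column of $C_s$. For a column of $C_s$, use the frame rows of $R_{\max(s,1)}$ in the same way. Fixed coordinates get tolerance $\eta$.

Encode a constraint $a\pm b$ on the entry $(x,y)$ by $A_{xy}=a$ and $W^0_{xy}=1/b$. All other entries of $A$ and $W^0$ are zero.

**CLAIM 7.3.** *If $\|W^0\circ(A-UV)\|_F^2\le1$ for some factors of inner dimension $5$, of any norm, then a zero sum exists.*

PROOF. Every constrained entry is within its tolerance. Let $F_s$ and $E_s$ be the $5\times5$ blocks of $U$ and $V$ at the frames of $R_s$ and $C_s$. Then $F_sE_s$ and $F_sE_{s-1}$ are $I+O(\eta)$, so all these blocks are invertible. For $s\ge2$ we also have
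$$F_{s-1}E_s=(F_{s-1}E_{s-1})(F_sE_{s-1})^{-1}(F_sE_s)=I+O(\eta).$$

For the vector $u$ of a row in $R_s$, put $\tilde u=uE_s$. For the vector $v$ of a column in $C_j$, put $\tilde v=F_{\max(j,1)}v$. These vectors satisfy the coordinate constraints, so their entries are at most $\Lambda\Delta$ in absolute value. For $j\in\{s-1,s\}$,
$$uv=\tilde u\,(F_{\max(j,1)}E_s)^{-1}\,\tilde v=\tilde u\tilde v+O(\eta\Lambda^2\Delta^2).$$
Resetting the fixed coordinates to their exact values changes $\tilde u\tilde v$ by $O(\eta\Lambda\Delta)$. For large $c_0$ the total error is at most $\theta$. Every product in Section 7.1 has tolerance at least $\theta$, so Claim 7.2 applies. □

### 7.3 Embedding in a Wild Class

PROOF OF THEOREM 1.3. Since $\mathcal G$ is wild, there is $r_0$ such that, for every $t\ge2$, some path with $t$ vertices is $(1/t)$-isolated at rank $r_0$. For large $t$, restrict the mask to a subpath $y_0x_1y_1\cdots x_Ty_T$ that starts at a column. There are finitely many masks on these vertices. So one of them, $G_0\in\mathcal G$, has this path $\delta$-isolated at rank $r_0$ for *every* $\delta>0$.

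This property is a first-order sentence over the reals, and hence decidable [4]. By enumerating $\mathcal G$ we find $G_0$ in time depending only on $T$. If $\mathcal G$ is not enumerable, we take $G_0$ as advice.

Let $w$ be the largest entry of $W^0$, and put $\delta=\gamma/(5w\Delta^2)$. Apply Theorem 2.3 to the factors of a rank-$r_0$ matrix, requiring its squared entries to be at least $4$ on the edges of the path and at most $\delta^2/4$ on its chords. A sufficiently close rational approximation of the factors gives a matrix $L$ that $\delta$-isolates the path. This takes time $f(T)\,\mathrm{poly}(\log(1/\delta))$ for a computable function $f$.

Duplicate $x_s$ into the group $R_s$ and $y_s$ into the group $C_s$, in both $G_0$ and $L$. This gives a mask $G\in\mathcal G$. For $x\in R_s$ and any column $y$, let $y^*$ be the column of $C_{s-1}\cup C_s$ that agrees with $y$ in its position within its group and in the parity of its group index. Define
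$$W_{xy}=L(x,y)^2\cdot\frac{W^0_{xy^*}}{L(x,y^*)^2}.$$
The second factor has at most $16$ distinct columns. So $W$ is non-negative and has rank at most $r=16r_0^2$. On the blocks $R_s\times(C_{s-1}\cup C_s)$ it equals $W^0$. On all other entries of $G$ it is at most $\delta w$.

If a zero sum exists, take the solution of Claim 7.1 with unit vectors as frames. Each constrained entry costs at most $\gamma^2$. Each other entry of $G$ costs at most $(\delta w\cdot5\Delta^2)^2=\gamma^2$. Thus $\mathrm{OPT}\le n^2\gamma^2=4^{-n}$. If no zero sum exists, every solution costs more than $1$, by Claim 7.3.

With $\tau=1/2$, a $2^n$-approximation distinguishes these cases. A polynomial time algorithm would therefore make Clique fixed-parameter tractable. □

PROOF OF THEOREM 1.5. For block bidiagonal masks, let $G_0$ be the path itself and let $L$ be the all-ones matrix. For staircase masks, let $x_s\sim y_j$ exactly when $j\ge s-1$, and let $L(x_s,y_j)=\delta^{j-s}$. In both cases $r_0=1$, and the reduction runs in polynomial time even when $T$ is unbounded. □
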